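# Recovering Hidden Centers from Local Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden centers problem of Ergün, Kumar and Rubinfeld, a learner sees the endpoints of random walks that start from $k$ unknown nodes of a graph. We solve this problem for every *local* walk of linear length. The nodes are strings of length $n$, and each step applies an arbitrary rule to a few randomly chosen coordinates. For $O(n)$ steps, with any constant, we recover the distribution on the centers to $L_1$ error $\epsilon$ from $\mathrm{poly}(k/\epsilon)\log n$ samples, in time nearly linear in $n$. The rules may be nonlinear, irreversible and state-dependent, and the algorithm only needs to simulate them. This extends polynomial-time noisy population recovery from independent bit flips to arbitrary interacting dynamics, including Glauber dynamics at any temperature. Linear length is the exact limit for recovering the centers. Under a cryptographic assumption, it is within a logarithmic factor of the limit for learning a generator.

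## 1 INTRODUCTION

Ergün, Kumar and Rubinfeld [9] proposed random walks as a general model of noise. One of $k$ prototypes, or *centers*, is chosen at random, and it is corrupted by $l$ steps of a walk on a graph with $N$ nodes. In their *hidden centers problem* the walk is known and the centers are not. The graphs that motivate the model have a node for every vector of $n$ attributes, so an efficient learner should run in time polynomial in $k$, $l$ and $\log N$. The algorithms of [9] take time polynomial in $N$ or in $d^l$, where $d$ is the degree. They also either leave an error that does not tend to zero or require well-conditioned transition matrices.

One special case has since been studied closely. When the attributes are bits that are flipped independently, finding the centers is called *noisy population recovery* [8]. After quasi-polynomial algorithms by Wigderson and Yehudayoff [20] and by Lovett and Zhang [16], De, Saks and Tang [7] gave a polynomial-time algorithm for every constant noise rate. These algorithms depend on independence, which allows the noise on a few coordinates to be inverted without regard to the others. Once attributes interact, a set of coordinates no longer evolves on its own. It is then unclear even whether a single center can be found efficiently.

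We show that independence is unnecessary. Call a walk *local* if each step reads and rewrites a bounded number of coordinates, and each coordinate takes part with probability $O(1/n)$. Our main result, Theorem 3, recovers the centers and their weights from any local walk of length $O(n)$ in polynomial time. It assumes nothing about mixing, reversibility, conditioning, the distances between the centers or the sizes of their weights. To our knowledge, no polynomial bound was known at this generality, even on the number of samples. It follows that every such walk is well conditioned on sparse distributions, with a bound that does not depend on the size of the graph (Corollary 5).

The algorithm runs each sample *forward*. We prove that the correlation between a few coordinates at time $s$ and an arbitrary later event is a very smooth function of $s$. The learner can measure this function for $s\ge l$ and extrapolate it to $s=0$, using coefficients that are the same for all local walks with given parameters (Section 4). This replaces the exact local inverse used in [7, 16]. Since the later event is arbitrary, it can be a test that rejects walks whose centers are far from a given string. Sections 5 and 6 find such tests and separate the centers that remain. Section 7 gives the lower bounds for longer walks.

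Several ingredients come from earlier work. Adding noise in order to extrapolate to no noise is used in statistics [4] and in quantum error mitigation [19]. Our commutator estimate is of a kind that goes back to Robinson [18]. Wild and Alhambra [21] combine related estimates with analytic continuation to simulate local quantum observables forward in time, and they meet a similar doubly exponential dependence on time. The plan of rejecting far centers and interpolating among near ones is due to [16] and was refined in [7]. Other borrowed ideas are credited where they appear.

### 1.1 APPLICATIONS

In each example, $r$ bounds the number of coordinates in a step, and $\rho$ bounds the probability that a given coordinate is among them.

**Hypercube and Hamming Ball Distributions.** The hypercube distribution of [9] takes $pn$ steps, each of which flips a random bit or stays put. Here $r=1$ and $\rho=1/(n+1)$. The Hamming ball distributions of Kearns *et al.* [13] are the continuous-time version. For flip probability $(1-\mu)/2$, Corollary 4 gives running time $\mathrm{poly}(n)(k/\epsilon)^{\mathrm{poly}(1/\mu)}$, which has the same form as the bound in [7].

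**Context-Sensitive Noise.** Suppose that the chance of substituting a symbol depends on its current neighbors, as it does for mutations in DNA. Errors then cause further errors, and the noise is correlated both along the string and with the center. Every such process has $r=3$ and $\rho=3/n$.

**Spin Systems and Networks.** Glauber dynamics for any spin system on a graph of maximum degree $d$ has $r=d+1$ and $\rho=(d+1)/n$, at every temperature. So does any cellular automaton on that graph whose cells are updated at random. Pairwise interactions along a random edge of a regular graph have $r=2$ and $\rho=2/n$, whatever the degree. These include voter models, epidemics and population protocols. Work on learning from such dynamics [2, 11] recovers the interactions, whereas we recover the initial states.

**Rankings.** De, O'Donnell and Servedio [6] learn mixtures of $k$ rankings in time $n^{O(\log k)}$ under several kinds of noise that are invariant under conjugation. They leave other kinds open. Our theorem gives polynomial time for $O(n)$ random swaps along any graph with comparable degrees, such as adjacent transpositions. The decision to swap may even depend on the two items.

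**Hidden Transitions.** The algorithm uses the walk only to continue its samples. It therefore also works when the transitions are entirely unknown, provided the learner can watch each walk for $O(n)$ steps after step $l$.

## 2 PRELIMINARIES

Let $\Sigma$ be an alphabet of size $q\ge2$, let $V=\Sigma^n$, and let $\lg$ denote the binary logarithm. Distributions on $V$ are row vectors and functions on $V$ are column vectors. The entry $P(x,y)$ of a transition matrix is the probability of moving from $x$ to $y$. We write $L_1(K,K')=\sum_x|K(x)-K'(x)|$. For matrices we use the submultiplicative norm $\|A\|=\max_x\sum_y|A(x,y)|$, in which stochastic matrices have norm 1. All constants implicit in $O(\cdot)$ are absolute from here on.

A matrix on $V$ has *scope* $S\subseteq[n]$ if it is the tensor product of a matrix on $\Sigma^S$ with the identity on the other coordinates. Matrices with disjoint scopes commute. A stochastic matrix with scope $S$ is a randomized rule that reads and writes only the coordinates in $S$.

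**Fact 1 (Freedman [10])** *Let $W_0,\dots,W_s$ be a martingale whose increments are at most $c$ in absolute value, and whose conditional variances always sum to at most $v$. Then for $y>0$,*
$$\Pr[|W_s-W_0|\ge y]\le2\exp\left(-\frac{y^2}{2(v+cy)}\right).$$

## 3 THE LOCAL WALK MODEL

**Definition 2** *A transition matrix $P$ on $V$ is $(r,\rho)$-local if it is a convex combination $P=\sum_a p_aQ_a$ of stochastic matrices, called* moves, *where $Q_a$ has a scope $S_a$ of size at most $r$ and*
$$\sum_{a:\,i\in S_a}p_a\le\rho\qquad\text{for every } i\in[n].$$

Throughout, $r\ge1$ and $\rho>0$.

**The Learning Problem.** An unknown distribution $K$ is supported on at most $k$ nodes, the centers. A walk $\xi_0,\xi_1,\dots$ starts at a node drawn from $K$ and moves according to $P$. The learner receives independent copies of $\xi_l$, whose distribution is $KP^l$. It knows $k,l,r,\rho$, and it can simulate a step of $P$ from any node. We measure the amount of noise by
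$$\tau=r(1+\rho l).$$
This is a constant when $r$ is constant, $\rho=O(1/n)$ and $l=O(n)$.

**Theorem 3** *There is an absolute constant $C$ for which the following holds. Let $P$ be $(r,\rho)$-local, let $0<\epsilon,\delta\le1/2$, and put*
$$\Psi=(k/\epsilon)^{\exp(C\tau)}.$$
*Suppose that $\rho\lg\Psi\le1$. There is an algorithm that takes at most $\Psi\lg(nq/\delta)$ samples and, with probability at least $1-\delta$, outputs a distribution $\hat K$ on at most $k$ nodes with $L_1(K,\hat K)\le\epsilon$. It continues each sample for $O(l+1/\rho)$ steps and makes no other use of $P$. The rest of its work takes time $\Psi\cdot nq\cdot\mathrm{polylog}(nq/\delta)$.*

Since $L_1(KP^l,\hat KP^l)\le L_1(K,\hat K)$, the output gives a generator in the sense of [9, 13]. It also gives an evaluator whenever the entries of $P^l$ can be computed efficiently.

For constant $\tau$ and $\rho=\Theta(1/n)$, the condition $\rho\lg\Psi\le1$ allows $k/\epsilon$ to be as large as $2^{\Omega(n)}$. Some condition is needed because $P$ can be singular, as the hypercube walk is for odd $n$. In continuous time the condition disappears.

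**Corollary 4** *Suppose that moves with scopes of size at most $r$ are applied at the rings of independent Poisson clocks with known rates, and that the total rate at each coordinate is at most 1. From samples of the state at time $t\ge1$, one can recover $K$ to $L_1$ error $\epsilon$, with probability $1-\delta$, in time $(k/\epsilon)^{\exp(O(rt))}\mathrm{poly}(n,q,1/\delta)$.*

**Proof.** Let $\lambda_a$ be the rates. After discarding moves with empty scope, their sum $\lambda$ is at most $n$. For an integer $l\ge nt$, the matrix
$$P=\mathrm{Id}+\frac tl\sum_a\lambda_a(Q_a-\mathrm{Id})$$
is $(r,t/l)$-local, with $\tau=r(1+t)$. The continuous process and the $l$-step walk both apply independent moves from the same distribution. The number of moves is Poisson in one case and binomial in the other, with mean $\lambda t$ in both. By Le Cam's inequality [14], these numbers can be coupled to agree except with probability $(nt)^2/l$.

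The sample bound $M$ of Theorem 3, at confidence $\delta/2$, does not depend on $l$. Apply the theorem with $l=\lceil 2M(nt)^2/\delta+t\lg\Psi\rceil$. □

The next corollary is proved at the end of Section 6. It shows that local walks always have the kind of conditioning that the linear algebra approach of [9] assumes.

**Corollary 5** *Let $P$ satisfy the hypotheses of Theorem 3 with $\epsilon=1/2$. If $K$ and $K'$ each have at most $k$ centers, then*
$$L_1(KP^l,K'P^l)\ge(2k)^{-\exp(O(\tau))}\,L_1(K,K').$$

The bound on the number of centers matters. Without it, even independent bit flips at a constant rate require $\exp(\Omega(n^{1/3}))$ samples [5].

## 4 THE START OF A WALK VIA EXTRAPOLATION

In this section $P$ is $(r,\rho)$-local and the starting distribution is arbitrary. Let
$$b=\lfloor1/(128r\rho)\rfloor,$$
and assume that $b\ge1$. Then $b\ge1/(256r\rho)$ and $4r\rho\le1/(32b)$.

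### 4.1 CORRELATIONS BETWEEN PAST AND FUTURE

**Theorem 6** *Let $s_0\ge0$ and $D\ge1$ be integers, and let $0<\eta<1$. Put*
$$s_1=4(s_0+b),\quad J=\lfloor s_0/b\rfloor+1,\quad d_1=2(D+1+\lceil\lg(1/\eta)\rceil),\quad\Lambda=8^Jd_1,$$
*and suppose that $\Lambda\le b$. There are explicit integers $c_s$, for $s_0\le s\le s_1$, that depend only on $s_0,b,D,\eta$, satisfy $\sum_s|c_s|\le2^\Lambda$, and have the following property. If $X:V\to[0,1]$ depends on at most $D$ coordinates, and $\Phi$ is any $[0,1]$-valued function of the walk from time $s_1$ on, then*
$$\Big|\mathrm E[X(\xi_0)\Phi]-\sum_sc_s\,\mathrm E[X(\xi_s)\Phi]\Big|\le\eta.$$

The function $\Phi$ may depend on all $n$ coordinates. To prove the theorem, we identify $X$ with the diagonal matrix that multiplies by it, and define $X_0=X$ and $X_{j+1}=PX_j-X_jP$.

**Lemma 7** $\|X_j\|\le2^D(4r\rho)^j\,j!$.

**Proof.** If $A$ has scope $S$, then
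$$PA-AP=\sum_{a:\,S_a\cap S\ne\emptyset}p_a(Q_aA-AQ_a).$$
Each term has a scope of size at most $|S|+r$, and the norms of the terms sum to at most $2\rho|S|\,\|A\|$. By induction, $X_j$ is a sum of matrices with scopes of size at most $D+jr$, whose norms sum to at most
$$\prod_{i=0}^{j-1}2\rho(D+ir)\le(2r\rho)^jj!\binom{D+j-1}{j}\le2^D(4r\rho)^jj!.\qquad\Box$$

**Proof** (of Theorem 6). Let $K$ be the starting distribution, and let $\varphi(x)\in[0,1]$ be the expectation of $\Phi$ for a walk that is at $x$ at time $s_1$. For $0\le s\le s_1$, the Markov property gives
$$g(s):=\mathrm E[X(\xi_s)\Phi]=KP^sXP^{s_1-s}\varphi.$$
Let $z$ denote the shift, $(zg)(s)=g(s+1)$. By induction on $j$,
$$((z-1)^jg)(s)=KP^sX_jP^{s_1-s-j}\varphi\qquad(s+j\le s_1).$$
Lemma 7 therefore gives
$$|((z-1)^jg)(s)|\le2^D\,j!\,(32b)^{-j}.\tag{1}$$

We first extrapolate over a short distance. The *weight* of a polynomial is the sum of the absolute values of its coefficients. For an integer $1\le d\le b$, let $v=\lceil b/d\rceil$, so that $b\le dv\le2b$. Define
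$$f_d(z)=\sum_{i=0}^{d}\binom{2d}{i}(1-z^v)^i\,z^{v(2d-i)}.$$
This polynomial has integer coefficients, exponents in $[b,4b]$, and weight at most $9^d$. By the binomial theorem, $1-f_d$ is the same sum taken over $d<i\le2d$.

We have $(1-z^v)^i=(1+z+\dots+z^{v-1})^i(1-z)^i$. For $i\le2d$, inequality (1) thus bounds $(1-z^v)^ig$ by
$$2^D\left(\frac{iv}{32b}\right)^i\le2^D8^{-i}$$
wherever it is defined. The binomial coefficients sum to at most $4^d$, so
$$|((1-f_d)g)(s)|\le2^{D-d}\qquad(0\le s\le s_1-4b).\tag{2}$$

Now let $d_j=8^{j-1}d_1$ and $c(z)=\sum_sc_sz^s=f_{d_1}(z)\cdots f_{d_J}(z)$. The exponents of $c$ lie in $[Jb,4Jb]\subseteq[s_0,s_1]$, and its weight is at most $9^{\Lambda/7}\le2^\Lambda$. We have
$$1-c=\sum_{j=1}^Jf_{d_1}\cdots f_{d_{j-1}}\,(1-f_{d_j}).$$
The product $f_{d_1}\cdots f_{d_{j-1}}$ has degree at most $s_1-4b$ and weight at most $9^{d_j/7}\le2^{d_j/2}$. By (2),
$$|((1-c)g)(0)|\le2^D\sum_j2^{-d_j/2}\le2^{D+1-d_1/2}\le\eta.\qquad\Box$$

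### 4.2 TESTING A SINGLE WALK

Theorem 6 concerns averages over many walks. We also need to decide from one walk whether its start agrees or disagrees with a given string on a large set of coordinates.

**Algorithm.** Let $l_1=4(l+b)$ and $l_2=4(l_1+b)$. Let $c'_s$ be the coefficients of Theorem 6 for $s_0=l_1$, $D=1$ and $\eta=1/4$. Here $J\le5+1024r\rho l$, so the corresponding value $\Lambda'$ of $\Lambda$ is $\exp(O(\tau))$. Assume that $\Lambda'\le b$. Given a nonempty set $T$ of coordinates and a string $u$ defined on $T$, put
$$F(y)=|\{i\in T:y_i\ne u_i\}|,\qquad Z=\frac1{|T|}\sum_{s=l_1}^{l_2}c'_sF(\xi_s).$$
The walk *passes the test* $(T,u)$ if $Z\le1/2$.

**Theorem 8** *There is an explicit $\Gamma$ with $2\le\Gamma\le\exp(\exp(O(\tau)))$ such that the following holds for a walk started at any node $x$.*

*(a) If $x_i=u_i$ for all $i\in T$, the walk fails the test with probability at most $\Gamma e^{-|T|/\Gamma}$.*

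*(b) If $x_i\ne u_i$ for all $i\in T$, the walk passes the test with probability at most $\Gamma e^{-|T|/\Gamma}$.*

We need a concentration bound. Its proof uses the standard oscillation estimate for particle systems [15].

**Lemma 9** *For a walk started at a fixed node, a time $s$, and $0<\gamma\le1$,*
$$\Pr\big[|F(\xi_s)-\mathrm EF(\xi_s)|\ge\gamma|T|\big]\le2\exp\left(-\frac{\gamma^2|T|}{6r\,e^{3r\rho s}}\right).$$

**Proof.** Let $o_i(\varphi)$ be the largest change in a function $\varphi$ caused by changing coordinate $i$. If $i\notin S_a$, then $o_i(Q_a\varphi)\le o_i(\varphi)$. If $i\in S_a$, two nodes that differ only at $i$ still agree outside $S_a$ after the move, so $o_i(Q_a\varphi)\le\sum_{j\in S_a}o_j(\varphi)$. Hence, entrywise,
$$o(P\varphi)\le(\mathrm{Id}+B)\,o(\varphi),\qquad B_{ij}=\sum_{a:\,i,j\in S_a}p_a.$$
The matrix $B$ is symmetric, with row sums at most $r\rho$. Put $A=e^{r\rho s}$. For every $t\le s$ we obtain $\max_io_i(P^tF)\le A$ and $\sum_io_i(P^tF)\le A|T|$.

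Consider the martingale $W_t=(P^{s-t}F)(\xi_t)$, which goes from $\mathrm EF(\xi_s)$ to $F(\xi_s)$. Let $\varphi=P^{s-t-1}F$ and $\omega=\varphi(\xi_{t+1})-\varphi(\xi_t)$. Then $W_{t+1}-W_t=\omega-\mathrm E[\omega\mid\xi_t]$. When move $a$ is used, $|\omega|\le\sum_{i\in S_a}o_i(\varphi)\le rA$. Therefore
$$\mathrm E[\omega^2\mid\xi_t]\le rA\sum_ap_a\sum_{i\in S_a}o_i(\varphi)\le r\rho A^2|T|.$$
The increments are at most $2rA$, and the conditional variances sum to at most $r\rho sA^2|T|\le A^3|T|$. Now apply Fact 1. □

**Proof** (of Theorem 8). Apply Theorem 6 with $\Phi=1$ to each coordinate of $T$. This shows that $\mathrm EZ$ is within $1/4$ of $F(x)/|T|$, which is 0 in case (a) and 1 in case (b).

Let $w=2^{\Lambda'}$. The $c'_s$ are integers of total weight at most $w$, so at most $w$ of them are nonzero. Apply Lemma 9 with $\gamma=1/(4w)$ at each of these times. It follows that $|Z-\mathrm EZ|<1/4$ except with probability $\Gamma e^{-|T|/\Gamma}$, where $\Gamma=96\,r\,w^2e^{3r\rho l_2}$. Since $r\rho l_2=O(\tau)$, this $\Gamma$ has the stated size. □

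## 5 LONG CONJUNCTIONS VIA LINEAR PROGRAMMING

The cost of Theorem 6 is exponential in the number $D$ of coordinates. We now show that, for a measure with few atoms, the mass of a long conjunction can be computed stably from the masses of shorter ones.

Let $m_0$ be the absolute constant fixed in Lemma 12 below, and let $m\ge m_0\lg(k+2)$ be a multiple of $m_0$. For a nonnegative measure $\nu$ on $\{0,1\}^Y$ and a set $S\subseteq Y$, let $\nu[S]$ be the mass of the points that equal 1 throughout $S$.

**Definition 10** *A* splitting tree *of depth $H$ for $Y$ is a tree whose nodes are labeled by sets, with root $Y$ and all leaves at depth $H$. The label of each internal node is partitioned into $m$ blocks, which may be empty. For each $B\subseteq[m]$ with $|B|\le m/2$, the node has a child labeled by the union of the blocks indexed by $B$.*

Such a tree has at most $2^{mH}$ leaves and at most $2^{mH}$ internal nodes.

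**Theorem 11** *Let $\nu$ have at most $k$ atoms. Suppose we are given a splitting tree of depth $H$ for $Y$, and an estimate of $\nu[S]$ with error at most $\eta$ for every leaf $S$. Then we can estimate $\nu[Y]$ with error at most $8^{mH}\eta$ by solving at most $2^{mH}$ linear programs, each with $2^m$ variables and $O(2^m)$ constraints.*

The proof uses two lemmas. The polynomial $p$ in the first is a standard one from approximate inclusion–exclusion [12].

**Lemma 12** *Let $Z\subseteq\{0,1\}^m$ have at most $k+2$ points, and let $z\in Z$. Some polynomial of degree at most $m/4$ equals 1 at $z$, vanishes on the rest of $Z$, and has absolute value at most 2 on $\{0,1\}^m$.*

**Proof.** Fix an integer $w\ge8$ such that
$$\lambda:=(ew)^{1/w}\big(1+\sqrt{2/w}\big)^{-1/8}<1.$$
This is possible because $(\ln w)/w=o(w^{-1/2})$. Let $m_0$ be a multiple of $8w$ with $\lambda^{m_0}\le1/8$. Let $a=m/w$, let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $m/8$, and put
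$$p(y)=\frac{\mathrm{Ch}(1+(a-y)/m)}{\mathrm{Ch}(1+1/w)}\prod_{i=1}^a\Big(1-\frac yi\Big).$$
Then $p$ has degree at most $m/4$, satisfies $p(0)=1$, and vanishes on $1,\dots,a$.

For an integer $a<y\le m$, the product has absolute value $\binom{y-1}{a}\le(ew)^{m/w}$. The numerator has absolute value at most 1, and the denominator is at least $\frac12(1+\sqrt{2/w})^{m/8}$. Hence
$$|p(y)|\le2\lambda^m\le2(k+2)^{-3}\qquad(y=1,\dots,m).$$

Let $\mathrm{dist}$ be Hamming distance, and let $A(v,v')=p(\mathrm{dist}(v,v'))$ for $v,v'\in Z$. Then $\|A-\mathrm{Id}\|\le1/2$, so $\|A^{-1}\|\le2$. Since $\mathrm{dist}(v,x)$ is affine in $x$ on the cube, the polynomial $\sum_{v\in Z}A^{-1}(z,v)\,p(\mathrm{dist}(v,x))$ has the required properties. □

**Lemma 13** *Let $\nu,\nu'$ be nonnegative measures on $\{0,1\}^m$, where $\nu$ has at most $k$ atoms. Suppose that $|\nu[B]-\nu'[B]|\le2\eta$ whenever $|B|\le m/2$. Then their masses at the all-ones point $\mathbf 1$ differ by at most $20\cdot6^m\eta$.*

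**Proof.** Suppose a function of degree at most $m/2$ is bounded by $w$ on the cube. By Möbius inversion, its multilinear coefficient on $B$ is at most $2^{|B|}w$ in absolute value. Its integrals against $\nu$ and $\nu'$ therefore differ by at most $2\cdot3^mw\eta$.

Let $Z$ consist of $\mathbf 1$ and the atoms of $\nu$. For $z\notin Z$, apply Lemma 12 to $z$ and $Z\cup\{z\}$, and square the polynomial. The square is nonnegative, is bounded by 4, equals 1 at $z$, and has integral zero against $\nu$. Thus $\nu'(z)\le8\cdot3^m\eta$, and $\nu'$ has mass at most $8\cdot6^m\eta$ outside $Z$.

Now integrate the polynomial that Lemma 12 gives for $\mathbf 1$ and $Z$. We obtain
$$|\nu(\mathbf 1)-\nu'(\mathbf 1)|\le4\cdot3^m\eta+2\cdot8\cdot6^m\eta\le20\cdot6^m\eta.\qquad\Box$$

**Proof** (of Theorem 11). We work upward from the leaves. At an internal node, map each point to the $m$ bits that record which blocks are all ones. The image of $\nu$ has at most $k$ atoms. The children supply estimates of its conjunctions of at most $m/2$ bits, say with error $\eta'$.

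Use linear programming to find any nonnegative measure on $\{0,1\}^m$ that matches these estimates to within $\eta'$. The image of $\nu$ is one such measure, so the program is feasible. Report the mass of the solution at $\mathbf 1$, rounded to a multiple of $\eta'$. By Lemma 13, and since $m\ge64$, the error is at most $(20\cdot6^m+1)\eta'\le8^m\eta'$. □

## 6 HIDDEN CENTERS VIA COVERING

We now prove Theorem 3. Take $\Gamma$ from Theorem 8, and let $h$ be the least integer such that $h\ge6$ and $2^h\ge9\Gamma h$. Set
$$\alpha=\frac{\epsilon}{4k},\qquad m=m_0\lceil\lg(1/\alpha)\rceil,\qquad D=4m,\qquad R=2^hm,$$
$$U=2^{mh},\qquad\beta=U^{-7},\qquad\theta=U^{-8},\qquad\eta=U^{-16}.$$
Then $2^m\ge1/\alpha\ge8k$ and $D\le R\le U$. Also $h=\exp(O(\tau))$, so $U=(k/\epsilon)^{\exp(O(\tau))}$. Since $R/\Gamma\ge9mh$ and $2\Gamma\le U$,
$$U\,\Gamma e^{-R/\Gamma}\le\beta/2.\tag{3}$$

Let $c_s$ be the coefficients of Theorem 6 for $s_0=l$, this $D$, and accuracy $\eta/2$. They are supported on $[l,l_1]$, and $\Lambda=\exp(O(\tau))\lg(k/\epsilon)$. The hypothesis $\rho\lg\Psi\le1$ gives
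$$\frac1{256r\rho}\ge\frac{\exp(C\tau)\lg(k/\epsilon)}{256\tau}.$$
For large enough $C$, this ensures $b\ge1$, $b\ge\Lambda$ and $b\ge\Lambda'$, as Section 4 requires.

For an interval $I\subseteq[n]$ and a string $u\in\Sigma^I$, let
$$\Delta(x)=\{i\in I:x_i\ne u_i\},\qquad K_I(u)=\Pr[\Delta(\xi_0)=\emptyset].$$
A center $x$ is *far* if $|\Delta(x)|\ge R$, and *near* otherwise. It is *heavy* if $K(x)\ge3\theta$.

**Algorithm.** Continue every sample to time $l_2$. To estimate a value $K_I(u)$, first find a small family of tests that rejects the heavy far centers (Lemma 15). Then remove the contribution of the near centers that differ from $u$ (Lemma 16). Use these estimates to find the likely substrings on longer and longer intervals.

The samples are used only to answer *queries*. A query consists of $I$ and $u$, a set $S\subseteq I$ with $|S|\le D$, and a family $\mathcal T$ of at most $U$ subsets of $I$, each of size $R$. Its value is
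$$\pi(S,\mathcal T)=\Pr\big[S\subseteq\Delta(\xi_0)\text{, and the walk passes }(T,u)\text{ for all }T\in\mathcal T\big].$$

**Lemma 14** *From $M=(k/\epsilon)^{\exp(O(\tau))}\lg(nq/\delta)$ samples we can form estimates $\hat\pi$ that, with probability at least $1-\delta/2$, have error at most $\eta$ on all queries simultaneously.*

**Proof.** Let $X(y)$ indicate that $S\subseteq\Delta(y)$, and let $\Phi$ indicate that all the tests are passed. Then $\Phi$ depends only on times in $[l_1,l_2]$. Let $\hat\pi$ be the average of
$$\Phi\cdot\sum_{s=l}^{l_1}c_sX(\xi_s)\tag{4}$$
over the continued samples. This variable is bounded by $2^\Lambda$. By Theorem 6, its expectation is within $\eta/2$ of $\pi(S,\mathcal T)$.

The variable is determined by the sets in the query and the symbols of $u$ on them. There are thus at most $(nq+1)^{D+RU}$ such variables. By Hoeffding's inequality and a union bound, $M=O(4^\Lambda\eta^{-2}RU\lg(nq/\delta))$ samples suffice. □

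From now on, assume that all queries are answered with error at most $\eta$.

### 6.1 FAR CENTERS

Because the centers are unknown, we must build the tests from queries alone. We keep their number small with a determinant argument of the kind used in online row sampling [3].

**Lemma 15** *With $|I|\,\mathrm{poly}(U)$ queries and operations, we can find a family $\mathcal T$ of fewer than $U$ subsets of $I$, each of size $R$, such that every heavy far center $x$ has $T\subseteq\Delta(x)$ for some $T\in\mathcal T$.*

**Proof.** First, we can estimate $\Pr[S\subseteq\Delta(\xi_0)]$ for any $S\subseteq I$ with $|S|\le2R$. Take a splitting tree of depth $2h$ for $S$, with blocks as equal as possible. A node of size $y$ has children of size at most $(y+m)/2$, so the leaves have size at most $2R/4^h+m\le D$. Query the leaves with no tests, and apply Theorem 11 to the bits that indicate $x_i\ne u_i$. The error is at most $U^6\eta\le\theta/(4U)$.

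Say that $S$ *covers* $x$ if $S\subseteq\Delta(x)$. For $j=0,\dots,R$ we build a family $\mathcal T_j$ of sets of size $j$ that covers every heavy far center. Start with $\mathcal T_0=\{\emptyset\}$. For $j<R$, the *candidates* are the sets $S\cup\{i\}$ with $S\in\mathcal T_j$ and $i\in I\setminus S$. They cover every heavy far center, because such a center has $|\Delta(x)|>j$. It remains to thin them out.

For a family $\mathcal C$, define the matrix $G_{\mathcal C}(S,S')=\Pr[S\cup S'\subseteq\Delta(\xi_0)]$. Its quadratic form is
$$v^{\top}G_{\mathcal C}\,v=\sum_xK(x)\Big(\sum_{S\in\mathcal C:\ S\text{ covers }x}v_S\Big)^2.\tag{5}$$
So $G_{\mathcal C}$ is positive semidefinite, with rank at most $k$ and eigenvalues at most $|\mathcal C|$.

Scan the distinct candidates, starting from an empty family $\mathcal C$. For the current candidate $S$, let $\mathcal C'=\mathcal C\cup\{S\}$. By the Schur complement formula,
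$$\sigma:=\min_{v:\,v_S=1}v^{\top}(G_{\mathcal C'}+\theta\,\mathrm{Id})v=\theta\,\frac{\det(\mathrm{Id}+G_{\mathcal C'}/\theta)}{\det(\mathrm{Id}+G_{\mathcal C}/\theta)}.$$
While $|\mathcal C'|\le U$, our estimates give a symmetric matrix within $\theta/4$ of $G_{\mathcal C'}$ in spectral norm. The minimum $\hat\sigma$ computed from it lies in $[3\sigma/4,5\sigma/4]$. Add $S$ to $\mathcal C$ if $\hat\sigma\ge3\theta$. Let $\mathcal T_{j+1}$ be the final $\mathcal C$.

If $S$ covers a heavy center $x$ that $\mathcal C$ does not cover, then (5) gives $\sigma\ge K(x)+\theta\ge4\theta$, and $S$ is added. So coverage is preserved.

Each added set has $\sigma\ge2\theta$, and so it at least doubles the determinant. If $|\mathcal C|$ reached $U$, we would have
$$2^U\le(1+U/\theta)^k\le2^{10mhk}.$$
This is impossible, since $10mhk\le2^{m+1}2^{mh/2}<U$. Take $\mathcal T=\mathcal T_R$. □

### 6.2 NEAR CENTERS

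**Lemma 16** *A randomized procedure with $|I|\,\mathrm{poly}(U)$ queries and operations estimates $K_I(u)$ to within $\alpha$, with probability at least $3/4$.*

**Proof.** Take $\mathcal T$ from Lemma 15. For a near center $x$, let $\nu(x)$ be $K(x)$ times the probability that a walk from $x$ passes all the tests. Let $\nu$ vanish elsewhere, and put $w(S)=\nu\{x:S\subseteq\Delta(x)\}$.

The far centers that are not heavy have total weight at most $3k\theta\le\beta/2$. By Theorem 8(b) and (3), a walk from a heavy far center passes all the tests with probability at most $\beta/2$. Hence
$$|\hat\pi(S,\mathcal T)-w(S)|\le\beta+\eta\le2\beta\qquad(|S|\le D).\tag{6}$$
By Theorem 8(a) and (3), $\nu\{x:\Delta(x)=\emptyset\}$ is within $\beta/2\le\alpha/2$ of $K_I(u)$. It suffices to estimate this mass to within $\alpha/2$.

Choose a splitting tree of depth $2h$ for $I$ by assigning, at each internal node, every element to an independent uniformly random block. A fixed leaf then contains the elements of $I$ independently, each with probability at most $4^{-h}$. Call the tree *good* if $|\Delta(x)\cap Y|<D$ for every near center $x$ and every leaf $Y$. The probability that it is not good is at most
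$$k\,U^2\binom RD4^{-hD}\le k\,U^2\left(\frac{e}{4\cdot2^h}\right)^{4m}\le kU^{-2}\le\frac14.$$

Suppose that the tree is good, and fix a leaf $Y$. By inclusion–exclusion,
$$\nu\{x:\Delta(x)\cap Y=\emptyset\}=\sum_{S\subseteq Y}(-1)^{|S|}w(S).\tag{7}$$
At most $k2^{D-1}$ terms are nonzero, and they all have $|S|<D$. We find the large terms level by level, as in frequent itemset mining [1]. Accept the empty set. For each accepted $S$ and each $i\in Y\setminus S$, accept $S\cup\{i\}$ if $\hat\pi(S\cup\{i\},\mathcal T)>2\beta$.

By (6), every accepted nonempty set has $w(S)>0$. Since $w$ decreases as sets grow, every $S\subseteq Y$ with $w(S)>4\beta$ is accepted. The sum of $(-1)^{|S|}\hat\pi(S,\mathcal T)$ over the accepted sets therefore estimates (7) with error at most $4\beta k2^D$.

Now apply Theorem 11 to $\nu$ and the bits that indicate $x_i=u_i$. It estimates $\nu\{x:\Delta(x)=\emptyset\}$ with error at most
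$$U^6\cdot4\beta k2^D=4k\,2^{4m}/U\le2^{-m-1}\le\alpha/2.$$

To bound the running time on other trees, stop and return 0 if a leaf accepts more than $k2^D$ sets or a set of size $D$, or if a linear program is infeasible. None of these events occurs on a good tree. □

### 6.3 ASSEMBLING THE CENTERS

We use a divide-and-conquer form of the extend-and-prune method of [8].

**Proof** (of Theorem 3). Arrange intervals in a balanced binary tree whose root is $[n]$ and whose leaves are the single coordinates. We compute a list of strings for each interval $I$. At a leaf, the candidates are the $q$ symbols. At an internal node, they are the concatenations of a string from each child's list. For each candidate $u$, estimate $K_I(u)$ by the median of $O(\lg(nqk/\delta))$ runs of Lemma 16. Keep $u$ if the estimate exceeds $\alpha$.

As long as all estimates have error at most $\alpha$, every kept string is a restriction of a center. So each list has at most $k$ strings, and there are at most $nq+nk^2$ candidates in all. By Lemma 14 and a union bound, all estimates have this accuracy with probability at least $1-\delta$. We may halt if a list ever grows beyond $k$.

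A restriction of a string is at least as likely as the string itself. By induction, every $u$ with $K_I(u)>2\alpha$ is therefore kept. At the root, give the listed strings their estimated weights and all other strings weight zero. The error is at most $2\alpha$ at each center and zero elsewhere, for a total of at most $\epsilon/2$. Normalizing at most doubles this error and gives $\hat K$.

Each sample is continued for $l_2-l=O(l+1/\rho)$ steps. We store its state only at the times where $c_s$ or $c'_s$ is nonzero, of which there are at most $2^\Lambda+2^{\Lambda'}$. A query then takes $M\cdot(k/\epsilon)^{\exp(O(\tau))}$ operations. The intervals on each level of the tree have total length at most $n$. The stated bounds on samples and time follow once $C$ is large enough. □

**Proof** (of Corollary 5). After cancelling the common part of $K$ and $K'$ and rescaling, we may assume that their supports are disjoint, so that $L_1(K,K')=2$. Run the algorithm with $\epsilon=1/2$ and $\delta=1/4$, answering each query by the exact expectation of (4) under $K$. These answers have error at most $\eta/2$ for $K$.

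The conditional expectation of (4) given $\xi_l$ is a function bounded by $2^\Lambda$ that does not depend on $K$. If $L_1(KP^l,K'P^l)\le2^{-\Lambda}\eta/2$, the same answers thus have error at most $\eta$ for $K'$. With positive probability the output would then be within $1/2$ of both $K$ and $K'$, which is impossible. Hence
$$L_1(KP^l,K'P^l)>2^{-\Lambda}\eta/2\ge2\,(2k)^{-\exp(O(\tau))}.\qquad\Box$$

## 7 LINEAR VERSUS LONGER WALKS

A variant of the usual parity example shows that polynomial recovery of the centers stops at linear length. The hypercube walk of [9] flips each bit, or stays put, with probability $1/(n+1)$ each.

**Theorem 17** *Let $k=2^{d-1}$, where $2d\le n$. For the hypercube walk, recovering $K$ to $L_1$ error $1/2$ with probability $2/3$ requires at least $\frac13k^{2l/(n+1)}$ samples.*

**Proof.** Let $K_0$ and $K_1$ be uniform on the strings $y_1y_1\cdots y_dy_d0\cdots0$ for which $y$ has even and odd parity, respectively. Then $K_0-K_1$ is a tensor product with a factor $\mathbf 1_{00}-\mathbf 1_{11}$ on each of the $d$ pairs. The sum of the two flips within a pair annihilates that factor, and the moves outside the pairs leave these factors unchanged. Hence
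$$L_1(K_0P^l,K_1P^l)=2\Big(1-\frac{2d}{n+1}\Big)^l\le2k^{-2l/(n+1)}.$$
A successful learner distinguishes $K_0$ from $K_1$ with advantage $1/3$. With $M$ samples the advantage is at most $Mk^{-2l/(n+1)}$. □

For slightly longer walks, even a generator is hard to learn. We adapt the pseudorandom function argument of [13]. Assume that there is a pseudorandom family $f_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$ computed from the key and the input by polynomial-time uniform $\mathrm{NC}^1$ circuits. Such families exist under standard number-theoretic assumptions [17].

**Theorem 18** *Let $l=l(n)$ be efficiently computable and polynomially bounded, with $l/(n\lg n)\to\infty$. Under the assumption above, no polynomial-time algorithm learns a generator to $L_1$ error $1/2$, with probability $1/2$, for all $(4,2/n)$-local walks of length $l$. This holds even for $k=1$ and $q=3$.*

**Proof.** Compute $(\kappa,y)\mapsto(y,f_\kappa(y))$ by a circuit with explicit copy gates. Each gate has one or two input wires and one or two output wires, and each wire enters at most one gate. Produce each bit of $y$ by a gate that consumes a token and outputs a fair coin. The circuit has $n=\mathrm{poly}(\lambda)$ wires, at most $n$ gates, and depth $d=O(\lg n)$.

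The coordinates are the wires, with alphabet $\{0,1,\text{blank}\}$. The center holds the key and the tokens, and is blank elsewhere. A step selects each gate with probability $1/n$, and otherwise does nothing. If all inputs of the selected gate are present, the gate writes its outputs and blanks its inputs. This walk is $(4,2/n)$-local.

A gate fires the first time it is selected after all its predecessors have fired. So if some gate has not fired by step $l$, there is a path in the circuit that is not a subsequence of the selected gates. There are at most $n2^d$ paths, and each fails in this way with probability at most
$$\Pr[\mathrm{Bin}(l,1/n)<d]\le2^de^{-l/(2n)}.$$
Thus $\xi_l$ is within distance $n^{-\omega(1)}$ of $(y,f_\kappa(y))$, for uniform $y$, padded with blanks.

An adversary with oracle access to $f_\kappa$ can give such pairs to the learner and then draw once from the resulting generator. With probability at least $3/8-o(1)$, it obtains a correct pair whose $y$ it has not queried. For a truly random function this probability is at most $2^{-\lambda}$. One more query therefore distinguishes the two cases, a contradiction. □

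Two gaps remain. The best exponent of $k$ lies between $\Omega(\tau)$ and $\exp(O(\tau))$. We also do not know whether a generator can always be learned in polynomial time for lengths between $n$ and $n\lg n$, where the centers themselves may be out of reach.

## References

[1] R. Agrawal and R. Srikant. Fast algorithms for mining association rules. In *Proceedings of the 20th International Conference on Very Large Data Bases,* 1994.

[2] G. Bresler, D. Gamarnik, and D. Shah. Learning graphical models from the Glauber dynamics. arXiv:1410.7659, 2014.

[3] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proceedings of APPROX/RANDOM,* 2016.

[4] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association,* 89:1314–1328, 1994.

[5] A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

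[6] A. De, R. O'Donnell, and R. Servedio. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216, 2018.

[7] A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. In *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science,* pages 675–684, 2016.

[8] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *Innovations in Theoretical Computer Science,* pages 19–33, 2012.

[9] F. Ergün, S. R. Kumar, and R. Rubinfeld. Learning distributions from random walks. In *Proceedings of the 10th Conference on Computational Learning Theory,* 1997.

[10] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability,* 3:100–118, 1975.

[11] J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.

[12] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica,* 16:465–477, 1996.

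[13] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proceedings of the 26th ACM Symposium on Theory of Computing,* pages 273–282, 1994.

[14] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics,* 10:1181–1197, 1960.

[15] T. M. Liggett. *Interacting Particle Systems.* Springer, 1985.

[16] S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *Proceedings of the 47th ACM Symposium on Theory of Computing,* pages 137–142, 2015.

[17] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM,* 51:231–262, 2004.

[18] D. W. Robinson. Statistical mechanics of quantum spin systems II. *Communications in Mathematical Physics,* 7:337–348, 1968.

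[19] K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters,* 119:180509, 2017.

[20] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. In *Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science,* pages 390–399, 2012.

[21] D. S. Wild and Á. M. Alhambra. Classical simulation of short-time quantum dynamics. arXiv:2210.11490, 2022.
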